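\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bd}{\operatorname{bd}}

\begin{document}

\title{A Line Test for the Kurdyka-{\L}ojasiewicz Exponent $1/2$ of\\ Zero-Norm Composite Functions with Tame $C^2$ Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the tame $C^2$ losses whose zero-norm regularized or constrained problems have the Kurdyka-{\L}ojasiewicz (KL) property of exponent $1/2$ for all data. We prove that a tame $C^2$ function has this exponent whenever its restriction to every line has it. Consequently, a loss yields the exponent $1/2$ for all designs, observations and polyhedral constraints if and only if it does so for all problems with one unknown. The line test fails for functions that only have a locally Lipschitz gradient, and for every exponent in $[2/3,1)$. We then describe the losses that pass. An analytic loss that is constant on no hyperplane, and whose critical set has codimension at least two, passes exactly when it is pseudoconcave, strongly pseudoconvex modulo a subspace, or a suitably reparametrized Rayleigh functional. A coercive tame $C^2$ loss in at least two variables passes exactly when an increasing change of scale makes its Hessian positive definite.
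\end{abstract}

\noindent{\bf Keywords} KL property of exponent $1/2$ $\cdot$ zero-norm $\cdot$ restriction to lines $\cdot$ Rayleigh functional

\noindent{\bf Mathematics Subject Classification} 90C26 $\cdot$ 49J52 $\cdot$ 26B25

\section{Introduction}\label{sec1}

The KL property of exponent $1/2$ is the usual route to linear convergence of descent methods in nonconvex nonsmooth optimization \cite{ABS13,FGP15,LP18}. The most useful results about it depend only on the form of the model and hold whatever the data are. For smooth objectives three such families are standard. Two go back to the error bounds of Luo and Tseng \cite{LT92a,LT92b}: quadratic functions, and locally strongly convex functions composed with a linear map, both over polyhedra (see \cite{LP18}). The third consists of quadratic forms over a sphere or a Stiefel manifold \cite{LSW19}. Wu, Pan and Bi \cite{WPB21} showed that, under regularity assumptions, the exponent $1/2$ survives the addition of a zero-norm term if every restriction of the objective to a coordinate subspace has this exponent. They checked that hypothesis for members of the three families, each by a different argument, and asked which functions precisely have the exponent $1/2$.

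Further sufficient conditions are now available. They include calculus rules for inf-projection \cite{YLP22} and for constant rank maps and symmetries \cite{JO26}, and exponents for piecewise linear-quadratic functions on the sphere \cite{CPQ26}. Generic results such as \cite{DIL16} concern almost all perturbations of a problem and leave out a set of exceptional data. The exponent $1/2$ is also equivalent to the Morse--Bott property at local minimizers of $C^2$ functions \cite{RB23} and, in its two-sided form, at critical points of analytic functions \cite{Feehan20}. To use this equivalence one has to understand the critical set of each instance. To our knowledge, no published result gives a condition on the loss alone that is necessary and sufficient for the exponent $1/2$ to hold for all data. In this work we give one for tame $C^2$ losses, and it involves only functions of one variable.

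\section{Model and Main Contribution}\label{sec2}

Let $\ell:\R^m\to\R$ be a tame $C^2$ function. Tameness is recalled in Section~\ref{sec3}; it holds for all real analytic and all semialgebraic functions. We consider
\begin{equation}\label{model}
 \min_{x\in\R^p}\Big\{\Theta(x):=\ell(Ax-b)+\delta_P(x)+h(x)\Big\},
\end{equation}
where $A\in\R^{m\times p}$, $b\in\R^m$, $P\subseteq\R^p$ is a polyhedron, and $\delta_P$ is its indicator function. As in \cite{WPB21}, either $h=\nu\|\cdot\|_0$ with $\nu>0$, or $h=\delta_\Omega$ with $\Omega=\{x:\|x\|_0\le\kappa\}$ for an integer $\kappa\ge1$. We call $\ell$ \emph{admissible} if every proper function $\Theta$ of this form is a KL function of exponent $1/2$.

A $C^2$ function $f$ on an open set $U\subseteq\R^n$ satisfies the \emph{line condition} if, for all $x\in U$ and $v\in\R^n$,
\begin{equation}\label{L}\tag{L}
 \langle\nabla f(x),v\rangle=\langle v,\nabla^2f(x)v\rangle=0
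 \quad\Longrightarrow\quad f(x+tv)\le f(x)\ \text{ for all small }|t|.
\end{equation}
For tame $f$ this says that the restriction of $f$ to each line is a KL function of exponent $1/2$. Our main result, Theorem~\ref{thm-line}, is that $f$ itself is then a KL function of exponent $1/2$. It follows that $\ell$ is admissible if and only if it satisfies \eqref{L} (Theorem~\ref{thm-zero}).

The lines through a given point do not suffice. The Peano-type polynomial $2x^2y-y^2$ has a local maximum at the origin along every line through the origin, yet it has no exponent smaller than $3/4$ there. The proof has to show that such behavior is always detected by some other line. It does so through the curvature of the nearby level sets. Lines are known to detect orders of contact for smooth convex hypersurfaces \cite{McNeal92}, but here no convexity is assumed, and the statement is false for all exponents in $[2/3,1)$.

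In Section~\ref{sec5} we use \eqref{L} to classify admissible losses. For analytic losses, under the two restrictions stated in Theorem~\ref{thm-three}, there are three classes. The first consists of pseudoconcave functions. The second extends the convex family of Luo and Tseng. The third is built on the Rayleigh functionals of nonlinear eigenvalue theory, which include both quadratic functions and Rayleigh quotients. For coercive losses with $m\ge2$, only convexity in disguise remains (Theorem~\ref{thm-coercive}).

\section{Notation and Preliminaries}\label{sec3}

We write $\mathcal S$ for the unit sphere, $\bd C$ for the boundary of a set $C$, and $\mathcal Q$ for the space of real polynomials of degree at most two on the ambient space. The regular and the limiting subdifferential \cite{RW98} are denoted by $\widehat\partial$ and $\partial$. A \emph{chord} of an open convex set is its intersection with a line. Local maximizers need not be strict.

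\subsection{Tame Functions and the Kurdyka-{\L}ojasiewicz Property}

A function on an open set $U$ is \emph{tame} if its restrictions to the closed balls in $U$ are definable in one o-minimal structure on the real field. Tameness is preserved by composition with continuous semialgebraic maps. We use four standard facts \cite{DM96}. A definable function of one variable is piecewise monotone. A definable set has finitely many connected components. Each point in the closure of a definable set is the limit of a definable $C^1$ curve in the set (curve selection). A definable $C^1$ function has finitely many critical values.

\begin{definition}
A proper function $F$ has the KL property of exponent $\alpha\in(0,1)$ at $\overline x\in\operatorname{dom}\partial F$ if there are $c,\delta,\eta>0$ such that
\[
 \dist(0,\partial F(x))\ge c\,(F(x)-F(\overline x))^\alpha
\]
whenever $\|x-\overline x\|\le\delta$ and $F(\overline x)<F(x)<F(\overline x)+\eta$. It is a KL function of exponent $\alpha$ if this holds at every point of $\operatorname{dom}\partial F$.
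\end{definition}

For a $C^1$ function the property is automatic at noncritical points and at local maximizers.

\begin{lemma}\label{lem-one}
Let $\phi$ be a tame $C^2$ function near $0\in\R$ with $\phi'(0)=\phi''(0)=0$. If $\phi$ has the KL property of exponent $1/2$ at $0$, then $0$ is a local maximizer.
\end{lemma}
\begin{proof}
Otherwise, after a reflection, $\phi$ is strictly increasing on some $[0,\varepsilon]$. The KL inequality gives $(\sqrt{\phi-\phi(0)})'\ge c/2$ for small $t>0$. Hence $\phi(t)-\phi(0)\ge c^2t^2/4$, contrary to $\phi(t)-\phi(0)=o(t^2)$.
\end{proof}

\subsection{Level Sets under the Line Condition}

Let $f$ be $C^2$. At a \emph{regular} point $x$, that is, one with $\nabla f(x)\ne0$, define the quadratic form
\[
 \II_x(v):=\langle v,\nabla^2f(x)v\rangle,\qquad v\perp\nabla f(x).
\]
Up to a nonzero factor, this is the second fundamental form of the level set. We say that $x$ is of \emph{concave} type if $\II_x\preceq0$, of \emph{convex} type if $\II_x\succeq0$ and $\II_x\ne0$, and of \emph{hyperbolic} type if $\II_x$ is indefinite.

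\begin{lemma}\label{lem-level}
Let $f$ be a $C^2$ function satisfying \eqref{L}.
\begin{itemize}
\item[(i)] The type is constant on every connected set of regular points on which $f$ is constant.
\item[(ii)] If $x$ is of convex or hyperbolic type and $\II_x(v)=0$, then $f(x+tv)=f(x)$ for all small $|t|$.
\item[(iii)] If $x$ is hyperbolic, the elements of $\mathcal Q$ that vanish near $x$ on the level set through $x$ form a one-dimensional space.
\end{itemize}
\end{lemma}

The proof is in Appendix~A. It builds on the classical argument that a doubly ruled surface is a quadric \cite{HCV52}. Part (iii) is a $C^2$ counterpart of the Maschke--Pick--Berwald theorem \cite{NS94} in which $\II_x$ may be singular.

\subsection{Rayleigh Functionals}

\begin{definition}
An analytic function $\rho$ from $\R^m$ to an open interval $I$ is a \emph{Rayleigh functional} if there is an analytic curve $I\ni s\mapsto q_s\in\mathcal Q$, with derivative $\dot q_s$, such that
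\begin{equation}\label{ray}
 q_{\rho(x)}(x)=0\quad\text{and}\quad\dot q_{\rho(x)}(x)\ne0\qquad\forall x\in\R^m.
\end{equation}
\end{definition}

Write $q_s(x)=(x,1)^{\top}T(s)(x,1)$ with $T(s)$ symmetric. Then $\rho$ is, in an affine chart, the functional attached to the nonlinear eigenvalue problem $T(s)w=0$, a notion that goes back to Duffin \cite{Duffin55}.

\begin{lemma}\label{lem-ray}
If the first two derivatives of a Rayleigh functional along a line vanish at a point, then it is constant on that line. In particular, it satisfies \eqref{L}.
\end{lemma}
\begin{proof}
Let $\overline x$ be the point and $s=\rho(\overline x)$. Near $\overline x$ we have $q_s(x)=q_s(x)-q_{\rho(x)}(x)=-(\rho(x)-s)w(x)$, where $w$ is analytic and $w(\overline x)=\dot q_s(\overline x)\ne0$. If $\rho(\overline x+tv)-s=o(t^2)$, then the quadratic polynomial $t\mapsto q_s(\overline x+tv)$ is $o(t^2)$, and hence zero. So $\rho=s$ on the line near $\overline x$, and on the whole line by analyticity.
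\end{proof}

\section{Kurdyka-{\L}ojasiewicz Property of Exponent 1/2 of $\Theta$}\label{sec4}

Condition \eqref{L} is preserved by affine substitutions, and in particular by restriction to affine subspaces. The main step is to show that, under \eqref{L}, the second-order necessary condition for a maximum is sufficient.

\begin{proposition}\label{prop-max}
Let $f$ be a tame $C^2$ function satisfying \eqref{L} on an open set $U\subseteq\R^n$. If $\nabla f(\overline x)=0$ and $\nabla^2f(\overline x)\preceq0$, then $\overline x$ is a local maximizer of $f$.
\end{proposition}
\begin{proof}
Assume $\overline x=0$ and $f(0)=0$. By \eqref{L} and Taylor's formula,
\begin{equation}\label{radial}
 0\text{ is a local maximizer of $f$ on every line through }0.
\end{equation}
This settles the case $n=1$, and we proceed by induction on $n$. Suppose that $n\ge2$ and that $0$ is not a local maximizer. By the induction hypothesis, $f\le0$ near $0$ on each coordinate hyperplane. After changing signs of coordinates, $0$ is therefore a limit of points of the open positive orthant at which $f>0$. Let $e=(1,\dots,1)$ and
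\[
 \Delta:=\{x:\ x_i>0\ \forall i,\ \langle e,x\rangle<r\},\qquad G:=\{x\in\Delta:\ f(x)>0\}.
\]
Take $r>0$ so small that $\overline\Delta\subseteq U$ and $f\le0$ at the points of $\overline\Delta$ with a zero coordinate. We have $0\in\overline G$.

\medskip\noindent
{\bf Step 1: for small $r$, no $x\in G$ satisfies $\nabla f(x)=-\mu e$ with $\mu\ge0$.}
Otherwise curve selection gives a definable $C^1$ curve $\gamma(s)\in G$ of such points with $\gamma(s)\to0$ as $s\downarrow0$. The function $\langle e,\gamma\rangle$ is positive and tends to $0$, so it is increasing for small $s$. There $(f\circ\gamma)'=-\mu(s)\langle e,\gamma\rangle'\le0$. This is impossible, because $f\circ\gamma$ is positive and tends to $0$. We fix such a small $r$. In particular, all points of $G$ are regular.

\medskip\noindent
{\bf Step 2: all points of $G$ are of concave type.}
Let $\varepsilon>0$, and let $\Sigma$ be a connected component of the hypersurface $\{x\in\Delta:f(x)=\varepsilon\}$. Since $f\le0$ on the coordinate faces of $\overline\Delta$, the sets $\Sigma\cap\{\langle e,x\rangle\le r'\}$ with $r'<r$ are compact. Hence $\langle e,\cdot\rangle$ attains its minimum over $\Sigma$ at some $x^*$. The first- and second-order necessary conditions give
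\[
 e=\mu\nabla f(x^*)\quad\text{and}\quad-\mu\,\II_{x^*}\succeq0
\]
for some $\mu\ne0$. Step 1 shows that $\mu>0$, so $x^*$ is of concave type. By Lemma~\ref{lem-level}(i), so is every point of $\Sigma$.

\medskip\noindent
{\bf Step 3: the connected components of $G$ are convex.}
Let $\sigma:[0,1]\to G$ be a path and let $0<\varepsilon<\min f\circ\sigma$. Denote by $M(s)$ the minimum of $f$ on the segment $[\sigma(0),\sigma(s)]\subseteq\Delta$. Then $M$ is continuous and $M(0)>\varepsilon$. Suppose that $M(s)=\varepsilon$ for some $s$, and let $x$ be the last point of that segment with $f(x)=\varepsilon$. It is interior to the segment, and along the segment it is a local minimizer but not a local maximizer. The direction $v$ of the segment thus satisfies $v\perp\nabla f(x)$ and, by \eqref{L}, $\II_x(v)>0$. Since $x\in G$, this contradicts Step 2. Hence $M(1)>\varepsilon$, and $[\sigma(0),\sigma(1)]\subseteq G$.

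\medskip
The set $G$ has finitely many components, so one of them, say $D$, has $0$ in its closure. As $D$ is open and convex, $tx\in D$ for all $x\in D$ and $t\in(0,1]$. This contradicts \eqref{radial}.
\end{proof}

\begin{theorem}\label{thm-line}
For a tame $C^2$ function $f$ on an open set $U\subseteq\R^n$, the following are equivalent.
\begin{itemize}
\item[(a)] The restriction of $f$ to every line is a KL function of exponent $1/2$.
\item[(b)] $f$ satisfies \eqref{L}.
\item[(c)] The restriction of $f$ to every affine subspace, including $\R^n$, is a KL function of exponent $1/2$.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (c) implies (a), and (a) implies (b) by Lemma~\ref{lem-one}. Assume (b). Since (b) passes to restrictions, it suffices to treat $f$ itself at a critical point, which we take to be $0$ with $f(0)=0$. Let $E$ be the span of the eigenvectors of $\nabla^2f(0)$ with positive eigenvalues. Proposition~\ref{prop-max}, applied on $E^\perp$, gives $f(w)\le0$ for all small $w\in E^\perp$.

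Let $\lambda>0$ be smaller than every positive eigenvalue of $\nabla^2f(0)$. On a small ball around $0$ we have $\langle u,\nabla^2f(\cdot)u\rangle\ge\lambda\|u\|^2$ for all $u\in E$. Write a point $x$ of this ball as $u+w$ with $u\in E$ and $w\in E^\perp$. Then
\[
 0\ge f(w)\ge f(x)-\langle\nabla f(x),u\rangle+\frac\lambda2\|u\|^2\ge f(x)-\frac1{2\lambda}\|\nabla f(x)\|^2 .
\]
This is the KL inequality of exponent $1/2$ with $c=\sqrt{2\lambda}$.
\end{proof}

The two-sided version shows that the Morse--Bott property also follows from its validity on lines.

\begin{corollary}
Let $f$ be tame and $C^2$, and suppose that $f$ and $-f$ satisfy \eqref{L}. Near each critical point $\overline x$, the critical set of $f$ coincides with $\overline x+\ker\nabla^2f(\overline x)$.
\end{corollary}
\begin{proof}
Let $\overline x=0$ and $f(0)=0$, and let $E_+$, $E_-$, $K$ be the positive, negative and null spaces of $\nabla^2f(0)$. By Proposition~\ref{prop-max}, near $0$ we have $f\le0$ on $E_-\oplus K$ and $f\ge0$ on $E_+\oplus K$. A small point of $K$ is thus a local maximizer on the first space and a local minimizer on the second, so it is critical. By the implicit function theorem, each nearby translate of $K^\perp$ contains at most one small critical point.
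\end{proof}

We next add the nonsmooth terms. A proper lsc function $\phi:\R^p\to(-\infty,\infty]$ is a \emph{pattern function} if $\phi(x)$ depends only on the signs, in $\{-,0,+\}$, of finitely many affine functions $a_1(x),\dots,a_r(x)$. Examples are $\delta_P+h$, group zero-norms and $\|Dx\|_0$. The following proof adapts the reduction to supports in \cite[Section 4]{WPB21}.

\begin{proposition}\label{prop-pattern}
Let $f$ be a tame $C^2$ function satisfying \eqref{L} on an open set $U\subseteq\R^p$, and let $\phi$ be a pattern function. Then $F=f+\phi$ has the KL property of exponent $1/2$ at every $\overline x\in U\cap\operatorname{dom}\partial F$.
\end{proposition}
\begin{proof}
For $x\in U\cap\operatorname{dom}\phi$ let $V_x:=\{y:\ a_i(y)=0\text{ whenever }a_i(x)=0\}$. Near $x$, the function $\phi$ is invariant under small translations parallel to $V_x$. Its regular subgradients near $x$, and hence the elements of $\partial\phi(x)$, are therefore orthogonal to $V_x-x$. Since $\partial F=\nabla f+\partial\phi$ by \cite[Exercise 8.8]{RW98},
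\begin{equation}\label{flat}
 \dist(0,\partial F(x))\ge\|\nabla(f|_{V_x})(x)\|.
\end{equation}
Let $\|x-\overline x\|\le\delta$ and $F(\overline x)<F(x)<F(\overline x)+\eta$, with $\delta$ and $\eta$ small. Then $a_i(x)=0$ implies $a_i(\overline x)=0$, so $\overline x\in V_x$. Also $\phi(x)=\phi(\overline x)$, because $f$ is continuous and $\phi$ takes finitely many values. Hence $F(x)-F(\overline x)=f(x)-f(\overline x)$. Only finitely many subspaces $V_x$ occur. Applying Theorem~\ref{thm-line}(c) at $\overline x$ to each of them and using \eqref{flat} gives the result.
\end{proof}

\begin{theorem}\label{thm-zero}
For a tame $C^2$ loss $\ell:\R^m\to\R$, the following are equivalent.
\begin{itemize}
\item[(a)] $\ell$ is admissible.
\item[(b)] For $p=1$, $P=\R$ and one fixed choice of $h$, the function $\Theta$ in \eqref{model} is a KL function of exponent $1/2$ for all $A$ and $b$.
\item[(c)] $\ell$ satisfies \eqref{L}.
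\end{itemize}
\end{theorem}
\begin{proof}
Clearly (a) implies (b). Proposition~\ref{prop-pattern} with $f(x)=\ell(Ax-b)$ shows that (c) implies (a). If \eqref{L} fails at a point $z$ in a direction $v$, take $A=v$ and $b=v-z$. Near $x=1$ the function $h$ is constant and finite, so $\Theta(1+t)=\ell(z+tv)+h(1)$. By Lemma~\ref{lem-one}, (b) fails.
\end{proof}

In particular, let $\ell$ be a tame $C^2$ loss that satisfies \eqref{L} and has a Lipschitz gradient, and let $L$ be a Lipschitz constant for the gradient of $\ell(A\cdot-b)$. By \cite{ABS13,FGP15}, every bounded proximal gradient sequence for \eqref{model} with a fixed step below $1/L$ converges linearly. We now illustrate the test.

\begin{example}[Separable losses]
Let $\ell(z)=\sum_{i=1}^m\phi(z_i)$ with $\phi$ analytic and $m\ge3$. Then $\ell$ is admissible if and only if $\phi''>0$ everywhere or $\phi$ is concave. In both cases \eqref{L} is clear. Otherwise there is $s$ such that $\phi''(s)=0$ and $\phi''>0$ immediately on one side of $s$. Then $\phi(s+t)=\phi(s)+\phi'(s)t+at^k+o(t^k)$ with $k\ge3$ and $a\ne0$, and $a>0$ if $k$ is even. For $z=(s,\dots,s)$ and $v=(2,-1,-1,0,\dots,0)$,
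\[
 \ell(z+tv)-\ell(z)=a\big(2^k+2(-1)^k\big)t^k+o(t^k),
\]
which violates \eqref{L}. Thus the logistic loss is admissible, while the Cauchy, Welsch and sigmoid losses are not.
\end{example}

\begin{example}[Rayleigh functionals]
Let $q_1,q_2\in\mathcal Q$ with $q_2>0$. The curves $q_1-s$, $q_1-sq_2$ and $s^2-2sq_1-q_2$ show that
\[
 q_1,\qquad q_1/q_2,\qquad q_1+\sqrt{q_1^2+q_2}
\]
are Rayleigh functionals. By Lemma~\ref{lem-ray} they are admissible. For instance, the sparse total least squares objective $\|Ax-b\|^2/(1+\|x\|^2)+\delta_P(x)+h(x)$ has the exponent $1/2$ for all data.
\end{example}

\begin{example}[The sphere]
Let $f$ be tame and $C^2$ on $\R^p$, and suppose that its restriction to each great circle, as a function of the angle, satisfies \eqref{L}. Then $F=f+\delta_{\mathcal S}+\delta_P+h$ is a KL function of exponent $1/2$ for every polyhedral cone $P$ for which it is proper.

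Indeed, $\pi(x)=x/\|x\|$ maps each line missing $0$ diffeomorphically onto half of a great circle, so $f\circ\pi$ satisfies \eqref{L} on $\R^p\setminus\{0\}$. Proposition~\ref{prop-pattern} applies to $F\circ\pi=f\circ\pi+\delta_P+h$. For $x\in\mathcal S$ and $\xi\in\widehat\partial F(x)$, the definition gives $\xi-\langle\xi,x\rangle x\in\widehat\partial(F\circ\pi)(x)$. Passing to limits, $\dist(0,\partial F(x))\ge\dist(0,\partial(F\circ\pi)(x))$ on $\mathcal S$, which proves the claim. A quadratic form restricts to $\alpha+\beta\cos(2t+\gamma)$ on a great circle, so \cite[Example 4.1]{WPB21} and its nonnegative version are special cases.
\end{example}

To close this section, we show that the exponent and the smoothness in Theorem~\ref{thm-line} both matter.

\begin{example}[Larger exponents]
Let $r_i(x)=x_i^2-x_{i+1}$ for $1\le i\le n$, with $x_{n+1}=0$. This is a standard chain (cf.\ \cite{Kollar99}). The cubic $f(x,y)=2\langle y,r(x)\rangle-\|y\|^2$ has the exponent $2/3$ on every line. On the set $y=r(x)$ we have $f=g:=\|r\|^2$ and $\nabla f=(\nabla g,0)$. So an exponent $\alpha$ of $f$ at $0$ is also one of $g$. As $0$ is the only zero of $g$, this implies $g(x)\ge c\|x\|^{1/(1-\alpha)}$ near $0$ \cite[Fact 2.5]{JO26}. Taking $x_i=t^{2^{i-1}}$ gives $g=t^{2^{n+1}}$, and hence $\alpha\ge1-2^{-n-1}$. Since $n$ is arbitrary, the line test fails for every $\alpha\in[2/3,1)$.
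\end{example}

\begin{example}[Locally Lipschitz gradients]
Let $\beta$ be a semialgebraic function supported within distance $1/10$ of $\pm\sqrt3$. Assume that it is $C^2$ away from these two points and equals $(s-s_0)|s-s_0|$ near each $s_0=\pm\sqrt3$. For small $\varepsilon>0$ put
\[
 \Phi(s)=2s-s^2+\varepsilon\beta(s),\qquad f(x,y)=x^4\Phi(y/x^2)\ \ (x\ne0),\qquad f(0,y)=-y^2 .
\]
This function is semialgebraic, has a locally Lipschitz gradient, and has no critical point except $0$. On $y=x^2$ we have $f=x^4$ and $\|\nabla f\|=4|x|^3$, so the exponent $1/2$ fails at $0$.

On every line through $0$, the origin is a local maximizer. At another point, the only line on which $f$ is critical is the tangent to the level curve. With $s=y/x^2$, the second derivative along this tangent is a positive multiple of
\[
 f_{xx}f_y^2-2f_{xy}f_xf_y+f_{yy}f_x^2=x^6k(s),\qquad k=16\Phi^2\Phi''-2(\Phi')^2(2\Phi+s\Phi').
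\]
For $x=0$ the left side equals $16y^3\ne0$. For $\varepsilon=0$ we have $k(s)=16s(s^2-3)$, which increases through its simple zeros $\pm\sqrt3$. Near $s_0$ the perturbation adds $32\varepsilon\Phi^2\operatorname{sgn}(s-s_0)+O(\varepsilon|s-s_0|)$, and $\Phi(s_0)\ne0$. So for small $\varepsilon$ both one-sided limits of $k$ are nonzero at every $s\ne0$, and a critical point with nonzero one-sided second derivatives has the exponent $1/2$. For $s=0$ the tangent is the line $y=0$, on which $f$ vanishes. Hence $f$ has the exponent $1/2$ on every line.
\end{example}

\section{Classification of Admissible Losses}\label{sec5}

For an analytic loss, one hyperbolic point already determines the global form. Such a point exists, for example, if the Hessian somewhere has two positive and two negative eigenvalues.

\begin{theorem}\label{thm-ray}
Let $\ell:\R^m\to\R$ be analytic and have a hyperbolic point. Then $\ell$ is admissible if and only if
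\begin{itemize}
\item[(R)] $\ell=\psi\circ\rho$, where $\rho:\R^m\to I$ is a Rayleigh functional, $\psi:I\to\R$ is analytic, and every $x$ with $\psi'(\rho(x))=0$ is a local maximizer of $\ell$.
\end{itemize}
\end{theorem}

Condition (R) always implies \eqref{L}, by Lemma~\ref{lem-ray} where $\psi'(\rho(x))\ne0$ and trivially elsewhere. The converse is proved in Appendix~B.

To treat the remaining case, we call a $C^2$ function $g$ \emph{strongly pseudoconvex} if
\begin{equation}\label{spc}
 v\ne0,\quad\langle\nabla g(x),v\rangle=0\quad\Longrightarrow\quad\langle v,\nabla^2g(x)v\rangle>0 .
\end{equation}
We call it \emph{pseudoconcave} if each critical point of its restriction to a line maximizes it over that line (see \cite{ADSZ88} for both notions).

\begin{theorem}\label{thm-three}
Let $\ell:\R^m\to\R$ be analytic. Suppose that $\ell$ is constant on no affine hyperplane and that its critical set has dimension at most $m-2$. Then $\ell$ is admissible if and only if one of the following holds:
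\begin{itemize}
\item[(i)] $\ell$ is pseudoconcave;
\item[(ii)] $\ell(x)=g(Bx)$ for a matrix $B$ and a strongly pseudoconvex function $g$;
\item[(iii)] $\ell$ satisfies {\rm(R)}.
\end{itemize}
\end{theorem}
\begin{proof}
Each of (i)--(iii) implies \eqref{L}. Conversely, assume \eqref{L}. By Theorem~\ref{thm-ray} we may assume that there is no hyperbolic point. The set $X$ of regular points is connected, because its complement is an analytic set of codimension at least two.

The set $X_+$ of points of convex type is open. We claim that it is closed in $X$. Let $x^k\in X_+$ tend to $x\in X$. Choose a box around $x$ in which the levels close to $\ell(x)$ are graphs over one ball. By Lemma~\ref{lem-level}(i), $\II\succeq0$ on the graph through $x^k$, and so $\II\succeq0$ on the graph through $x$. If $x\notin X_+$, the same lemma gives $\II\preceq0$ on that graph. The graph is then an open piece of a hyperplane, and $\ell$ is constant on this hyperplane by analyticity. This is excluded. Thus $X_+=\emptyset$ or $X_+=X$.

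We also note the following. If $\ell$ has a strict local minimum along some line, then it has one at a regular point of a parallel line. Indeed, $\ell$ is nonconstant and has a local minimum on every nearby parallel line, and this minimum is strict by analyticity. Almost all of these lines miss the critical set. The same holds for maxima.

\medskip\noindent
{\bf Case 1: $X_+=\emptyset$.} By \eqref{L}, a regular point that is a strict local minimizer along a line belongs to $X_+$. So no line carries a strict local minimum. By \eqref{L} again, every critical point on a line is a local maximizer on it. It is a global one, since otherwise a strict local minimum would lie between it and a higher point. This gives (i).

\medskip\noindent
{\bf Case 2: $X_+=X$.} By Lemma~\ref{lem-level}(ii), no regular point is a strict local maximizer along a line. So no line carries a strict local maximum, and the sublevel sets of $\ell$ are convex. Suppose that $\langle\nabla\ell(x),v\rangle=0$ and $\langle v,\nabla^2\ell(x)v\rangle\le0$. Then $x$ is a local maximizer on $x+\R v$, and hence $\ell$ is constant on this line. For $c\ge\ell(x)$, the closed convex set $\{\ell\le c\}$ contains the line and so is invariant under translation along $v$. Thus $\langle\nabla\ell,v\rangle=0$ on the open set $\{\ell>\ell(x)\}$. This set is nonempty, since otherwise $x$ would be a strict local maximizer along some line. By analyticity, $v$ belongs to the subspace $V=\{v:\langle\nabla\ell,v\rangle\equiv0\}$. Now (ii) holds with $g=\ell|_{V^\perp}$ and $B$ the projection onto $V^\perp$.
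\end{proof}

For coercive losses, analyticity and the restriction on the critical set can be dropped. The proof of the next result is in Appendix~C.

\begin{theorem}\label{thm-coercive}
Let $m\ge2$, and let $\ell:\R^m\to\R$ be tame, $C^2$ and coercive. Then $\ell$ is admissible if and only if there is a $C^2$ function $\chi:\R\to\R$ with $\chi'>0$ such that $\nabla^2(\chi\circ\ell)$ is positive definite everywhere.
\end{theorem}

\section{Conclusions}

For tame $C^2$ losses, the exponent $1/2$ of all the zero-norm composite problems \eqref{model} is decided on lines. If \eqref{L} fails, an instance with one unknown lacks the exponent. If it holds, no choice of data, dimension or polyhedral constraint can destroy it. Under the hypotheses of Theorem~\ref{thm-three}, generalized convexity or concavity and quadric level sets are the only ways for this to happen.

These results concern all data at once, and a loss that fails the test may still have the exponent $1/2$ for most data. They also do not cover general nonsmooth terms, such as those in \cite[Examples 4.4 and 4.5]{WPB21}. The last example of Section~\ref{sec4} shows that a criterion for a class containing all tame functions with locally Lipschitz gradient must use more than the exponents on lines.

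\section*{Appendices}

\subsection*{A: Proof of Lemma~\ref{lem-level}}

Near a regular point choose affine coordinates $(y,z)\in\R^d\times\R$ with $f_z<0$, in which the level set is the graph of a $C^2$ function $u$ on an open convex set $B$. The sublevel set lies above the graph. For the tangent vector $w=(v,u'(y)v)$ we have $\II(w)=|f_z|\,u''(y)[v,v]$. So \eqref{L} says that, if $u''(y)[v,v]=0$, then $u(y+tv)\le u(y)+tu'(y)v$ for small $|t|$. This has two consequences.
\begin{itemize}
\item[(P1)] If $u''(y)[v,v]>0$, then $u''(\cdot)[v,v]>0$ on the whole chord $(y+\R v)\cap B$.
\item[(P2)] If $u''(y)$ has a positive eigenvalue and $u''(y)[v,v]=0$, then $u$ is affine on that chord.
\end{itemize}
If (P1) failed, a maximal interval of positivity would have an endpoint in $B$. There the second derivative vanishes while $u$ lies strictly above its tangent on one side, which is impossible. In (P2), the vector $v$ is a limit of vectors on which $u''(y)$ is positive. By (P1) and continuity, $u''(\cdot)[v,v]\ge0$ on the chord, and by (P1) it is nowhere positive. Property (P2) proves part (ii). For (i) it suffices to show that the type is constant over $B$.

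\medskip\noindent
{\bf Case 1: $u''$ is nowhere indefinite.} Suppose that $u''(y_0)\succeq0$ is nonzero and $u''(y_1)\preceq0$. Subtract an affine function so that $u(y_0)=0$ and $u'(y_0)=0$. By (P1) and (P2), $u$ is strictly convex or zero on each chord through $y_0$. Hence $u\ge0$ and $u\not\equiv0$. By (P1), $u$ is concave on each chord through $y_1$. It therefore vanishes on the chord through $y_0$ and $y_1$, so $y_1$ is a minimizer and $u'(y_1)=0$. Concavity on the chords through $y_1$ now gives $u\le0$, a contradiction.

\medskip\noindent
{\bf Case 2: $u''$ is indefinite at some point.} Translate this point to $0$ and subtract an affine function, so that $u(y)=q(y)+o(\|y\|^2)$ with $q$ an indefinite quadratic form. We begin with two observations.

First, let $F\in\mathcal Q$ satisfy $F(y,u(y))=0$ near $0$. Comparing terms of order at most two gives $F=\beta(q(y)-z)-z(a(y)+cz)$, with $a$ linear and $\beta,c\in\R$. If $\beta=0$, then $ta(y)+cu(ty)=0$ for small $t$ whenever $q(y)\ne0$, and so $F=0$. Thus a nonzero $F$ is unique up to a factor, and it can be normalized to
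\begin{equation}\label{normal}
 F(y,z)=q(y)-z\big(1+a(y)+cz\big).
\end{equation}
If it exists, $u$ is analytic near $0$ by the implicit function theorem.

Second, let $F$ be as in \eqref{normal}. We claim that
\begin{equation}\label{closed}
 \text{if $F(y,u(y))$ and its first two derivatives vanish at $y_1$, then $u''(y_1)$ is indefinite.}
\end{equation}
The homogenization $\widehat F(y,z,\tau)=q(y)-z(\tau+a(y)+cz)$ has at least two positive and two negative eigenvalues, so it is indefinite on every hyperplane. One hyperplane is spanned by $Y=(y_1,u(y_1),1)$ and the vectors $W(v)=(v,u'(y_1)v,0)$. Vanishing to first order says that $Y$ lies in the kernel of $\widehat F$ on this hyperplane. Hence $v\mapsto\widehat F(W(v))$ is indefinite. Vanishing of the second derivative says that $2\widehat F(W(v))+F_z\,u''(y_1)[v,v]=0$, which proves \eqref{closed}.

\medskip\noindent
{\bf Subcase 2.1: $d=2$.} Near $0$ there are two continuous, linearly independent fields $v_1,v_2$ of null vectors of $u''$. Choose three distinct points close to $0$ on the line $\R v_2(0)$. Let $L_1,L_2,L_3$ be the chords through these points in the directions given there by $v_1$. By (P2), the graph over each $L_j$ is a segment. Vanishing on three segments imposes at most nine linear conditions on the ten coefficients of $F\in\mathcal Q$, so some $F\ne0$ vanishes on all three. For $y$ near $0$, the chord through $y$ in direction $v_2(y)$ meets $L_1,L_2,L_3$ in three distinct points. The graph over it is a segment containing three zeros of $F$, and hence $F(y,u(y))=0$.

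The same argument applies at every point of the open set $J$ where $u''$ is indefinite, so $u$ is analytic on $J$. Thus $F(y,u(y))=0$ on the component of $J$ that contains $0$. By \eqref{closed} this component is closed in $B$, and so it equals $B$.

\medskip\noindent
{\bf Subcase 2.2: $d>2$.} Let $\Pi$ be a two-dimensional subspace on which $q$ is indefinite. By Subcase 2.1,
\begin{equation}\label{plane}
 q=u\,(1+a_\Pi+c_\Pi u)\quad\text{on }\Pi\cap B,
\end{equation}
with $a_\Pi$ linear on $\Pi$ and $c_\Pi\in\R$. Every $y$ with $q(y)\ne0$ lies in such a plane. The germs $t$ and $u(ty)$ are linearly independent, so \eqref{plane} shows that $a(y):=a_\Pi(y)$ and $c(y):=c_\Pi$ do not depend on the plane chosen. Any $y,w$ with $q(y)>0>q(w)$ span such a plane. Hence $c$ is constant, and
\[
 a(y+tw)=a(y)+t\,a(w)\qquad\text{whenever }q(y)>0,\ q(y+tw)>0,\ q(w)<0 .
\]
Take a basis of vectors with $q<0$. On a ball inside $\{q>0\}$, the function $a$ has constant partial derivatives in this basis, so it is affine there. Let $\alpha$ be its linear part. The last display gives $a(w)=\alpha(w)$ whenever $q(w)<0$. Each plane $\Pi$ is spanned by such vectors, so $a_\Pi=\alpha|_\Pi$. Therefore $q=u(1+\alpha+cu)$ on $B\cap\{q\ne0\}$, and on all of $B$ by continuity. By \eqref{closed}, $u''$ is indefinite throughout $B$.

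Parts (i) and (iii) follow. \qed

\subsection*{B: Proof of Theorem~\ref{thm-ray}}

We use the factorization theorem of Mattei and Moussu \cite{MM80}. \emph{Let $g$ be a nonzero holomorphic germ at a point of $\mathbb C^m$, vanishing there, such that the multiplicities of its irreducible factors have greatest common divisor one. Then every holomorphic germ $R$ with $dR\wedge dg=0$ equals $\varphi\circ g$ for a holomorphic germ $\varphi$ of one variable.}

The statement extends to meromorphic $R$, with $\varphi$ meromorphic. Near a generic point of a component of the polar set, $1/R$ is a power of a local coordinate $y$ defining that component, and $dy\wedge dg=0$. So $g$ is constant, and hence zero, on the component. By the Nullstellensatz, $g^jR$ is holomorphic for large $j$, and the theorem applies to it.

Let $\ell$ be analytic, satisfy \eqref{L}, and have a hyperbolic point $x_0$.

\medskip\noindent
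{\bf Step 1: $\ell$ is constant on no hyperplane.} Suppose that $\ell=c$ on a hyperplane $H$. The hyperbolic points $x$ with $\ell(x)\ne c$ form a nonempty open set. By Lemma~\ref{lem-level}(ii) and analyticity, $\ell$ is constant on each line through such an $x$ in a null direction of $\II_x$. These lines miss $H$, and their directions span $\nabla\ell(x)^\perp$. So the level sets in this open set are parallel to $H$, which gives $\II_x=0$, a contradiction.

\medskip\noindent
{\bf Step 2: a global family of quadrics.} Let $D$ range over all finite compositions of the vector fields $(\partial_i\ell)\partial_j-(\partial_j\ell)\partial_i$, including the identity. The linear functionals $q\mapsto(Dq)(x)$ on $\mathcal Q$ depend analytically on $x\in\R^m$. At a regular point $x$, their common kernel consists of the $q$ that vanish on the level set near $x$. For $x$ near $x_0$ this kernel is one-dimensional by Lemma~\ref{lem-level}(iii).

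Choose $\dim\mathcal Q-1$ of the functionals that are independent at $x_0$, and let $q^x\in\mathcal Q$ be their vector of signed maximal minors. It is analytic on $\R^m$ and spans the kernel for $x$ near $x_0$. Divide the coefficients of $q^x$ by one that is nonzero at $x_0$. The resulting ratios $R_j$ are locally constant on the level sets near $x_0$. By analyticity, the identities
\begin{equation}\label{first}
 q^x(x)=0,\qquad dR_j\wedge d\ell=0
\end{equation}
hold on all of $\R^m$, the second as an identity of meromorphic forms.

\medskip\noindent
{\bf Step 3: the local representation.} Fix any $\overline x\in\R^m$. Let $k$ be the greatest common divisor of the multiplicities of the complex irreducible factors of the germ $\ell-\ell(\overline x)$. A holomorphic $k$-th root of this germ differs from its conjugate by a root of unity. After multiplying it by a constant we get a real analytic germ $g$ with $\ell-\ell(\overline x)=\pm g^k$.

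By \eqref{first} and the factorization theorem, each $R_j$ is a meromorphic function of $g$. That function is unique, and hence real. Clearing powers of the variable, we obtain a real analytic curve $s\mapsto q_s\in\mathcal Q$ with $q_0\ne0$ such that $q^x$ is a multiple of $q_{g(x)}$ near $\overline x$. Hence $q_{g(x)}(x)=0$. This can be written as
\[
 q_0=-g\,w,\qquad\text{with $w$ analytic and }w(\overline x)=\dot q_0(\overline x).
\]
Suppose that $w(\overline x)=0$. Since $q_0$ has degree at most two, it then equals $-\langle\nabla g(\overline x),x-\overline x\rangle\langle\nabla w(\overline x),x-\overline x\rangle$. As $q_0\ne0$, the set $\{g=0\}$ is a smooth hypersurface contained in the union of two hyperplanes. So $\ell$ is constant on a hyperplane, contrary to Step 1. Thus $\dot q_0(\overline x)\ne0$.

Fix a Euclidean norm on $\mathcal Q$ and rescale so that $\|q_s\|=1$. This keeps $\dot q_0(\overline x)\ne0$, because $q_0(\overline x)=0$. The curve can therefore be reparametrized by arc length. On a ball around $\overline x$ we now have a nonconstant analytic function $\rho$ satisfying \eqref{ray}, and $\ell$ is an analytic function of $\rho$.

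\medskip\noindent
{\bf Step 4: gluing.} On each such ball put $Q(x)=q_{\rho(x)}$. Then $Q(x)=\pm q^x/\|q^x\|$ on a dense set, and $(d\rho)^2=\|dQ\|^2$. By analyticity, on the intersection of two balls the maps $Q$ agree up to a constant sign, and the functions $\rho$ agree up to a constant sign and an additive constant. Since $\R^m$ is simply connected, we can adjust these to obtain analytic $Q$ and $\rho$ on $\R^m$. Locally, $(Q,\ell)$ is an analytic function of $\rho$.

Extend one of these local functions analytically to a maximal open interval $I$, and call the extension $\Gamma=(q,\psi)$. Consider the set of $x$ such that $\rho(x)\in I$ and $(Q,\ell)=\Gamma\circ\rho$ near $x$. It is nonempty and open. At a point of its closure, the local function agrees with $\Gamma$ on a nondegenerate interval, so by maximality it is a restriction of $\Gamma$. The set is therefore closed, and equals $\R^m$. Hence $\rho$ is a Rayleigh functional and $\ell=\psi\circ\rho$.

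Finally, let $\psi'(\rho(x))=0$. Then $\nabla\ell(x)=0$ and $\nabla^2\ell(x)=\psi''(\rho(x))\nabla\rho(x)\nabla\rho(x)^{\top}$. If this matrix is negative semidefinite, $x$ is a local maximizer by Proposition~\ref{prop-max}. Otherwise $\psi''(\rho(x))>0$ and $\nabla\rho(x)\ne0$, so $x$ is a local minimizer. By \eqref{L} and analyticity, $\ell$ is then constant on $x+\nabla\rho(x)^\perp$, contrary to Step 1. This proves (R). \qed

\subsection*{C: Proof of Theorem~\ref{thm-coercive}}

If $\chi$ exists, then $\ell$ satisfies \eqref{spc} and hence \eqref{L}. Conversely, assume \eqref{L}. Call a compact connected level hypersurface an \emph{oval} if it consists of regular points with $\II\succ0$. By Hadamard's theorem, a compact connected embedded hypersurface with definite second fundamental form bounds a convex body. So does an oval, and $\nabla\ell$ points out of the body.

We first show that any ball centered at $0$ lies inside an oval. Take a regular value $c_0$ larger than the maximum of $\ell$ on the ball, and let $D$ be the component of $\{\ell<c_0\}$ that contains the ball. At a point of $\overline D$ of largest norm we have $\II\succ0$. Let $\Sigma$ be the component of $\{\ell=c_0\}$ through this point. It is compact, and it is of convex type by Lemma~\ref{lem-level}(i). Suppose that $\II_x(v)=0$ for some $x\in\Sigma$ and $v\ne0$. The set of $t$ such that $x+tv\in\Sigma$ and $v$ is tangent and null at $x+tv$ is closed, and it is open by Lemma~\ref{lem-level}(ii). Then $\Sigma$ contains a line, which is impossible. So $\Sigma$ is an oval, and the body $C$ that it bounds contains the connected set $D$.

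Let $\Sigma_c$ be the image of $\Sigma$ at time $c_0-c$ under the flow of $-\nabla\ell/\|\nabla\ell\|^2$. An oval remains an oval for a short time. So there is a maximal interval $(c_*,c_0]$ on which $\Sigma_c$ is defined and is an oval, and $c_*\ge\min\ell$. The bodies bounded by these ovals are nested and vary continuously. Their intersection $C_*$ is a nonempty compact convex subset of the interior of $C$, and the ovals fill $C\setminus C_*$. Thus $\ell>c_*$ on $C\setminus C_*$ and $\ell=c_*$ on $\bd C_*$.

Every line through an extreme point of $C_*$ leaves $C_*$ at once on at least one side. So an extreme point is a local maximizer on no line, and by \eqref{L} it satisfies \eqref{spc}. In particular, no segment in $\bd C_*$ starts at an extreme point. The intersection of $C_*$ with a supporting hyperplane contains an extreme point, and so it is a single point. Hence every point of $\bd C_*$ is extreme and satisfies \eqref{spc}.

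If $\bd C_*$ contained no critical point, the flow would extend to the level $c_*$ and produce an oval, contrary to maximality. So $\bd C_*$ contains a critical point. By \eqref{spc} its Hessian is positive definite, and it is isolated in $\bd C_*$. Since $m\ge2$, the set $C_*$ is this single point. Thus \eqref{spc} holds on $C$, and on all of $\R^m$ because the ball was arbitrary.

The last step is the classical convexification argument (see \cite{ADSZ88}). By \eqref{spc} and compactness, on each sublevel set $\nabla^2\ell+\lambda\nabla\ell\nabla\ell^{\top}\succ0$ for all large $\lambda$. Choose a continuous function $\Lambda$ such that this holds at every $x$ with $\lambda=\Lambda(\ell(x))$, and let $\chi'(c)=\exp\int_0^c\Lambda$. Then
\[
 \nabla^2(\chi\circ\ell)=\chi'(\ell)\big(\nabla^2\ell+\Lambda(\ell)\nabla\ell\nabla\ell^{\top}\big)\succ0 ,
\]
which completes the proof. \qed

\end{document}
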